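# The rank of efficient learners for online sparse PCA: how much improperness is needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Improper learning makes low-rank prediction tractable by letting the learner output matrices that are not of low rank. We ask how much of this freedom an efficient learner needs in the online sparse PCA game of Hazan and Risteski, whose comparators are the matrices $uu^\top$ with $u\in\{-1,0,1\}^d$ having $k$ nonzero entries.

With unlimited time, predictions of rank two achieve regret $O(k\log d)$. In polynomial time, for $k\le d^{1/2-\epsilon}$, there is a threshold at rank about $k$. Rank $k$ gives regret independent of the number of rounds $T$, while under the planted clique conjecture rank $o(k/\log^2d)$ cannot give even $\mathrm{poly}(d)\,T^{0.99}$. For positive semidefinite predictions and $\sqrt d\le k\le d-d^{\epsilon}$, the threshold is $(d-k)^{1-o(1)}$. For $k=d$ it is exactly two: rank one is NP-hard, and rank two achieves regret $30\,d\ln d$ efficiently.

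## 1 Introduction

An improper learner competes with one class of predictors while drawing its own predictions from a larger class. For low-rank matrices, the larger class is usually a norm ball or a semidefinite relaxation. This is how efficient algorithms were obtained for online max-cut and collaborative filtering (Hazan et al., 2012; Christiano, 2014). The predictions may then have full rank, which is a real loss in a problem such as PCA, whose purpose is to describe data by a few components.

Hazan and Risteski (2018) studied the limits of this method in an online version of sparse PCA. They showed that even a very improper learner cannot match, in polynomial time, the regret of exponential weights. Their theorem concerns what improperness cannot buy. We ask how much of it is needed for what it can buy:

*What is the smallest rank of predictions with which an efficient learner can compete with sparse rank-one matrices?*

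For sparse vectors the answer is about $k$, the rank of a generic $k\times k$ block. An efficient learner can thus keep the number of nonzero entries of the comparator, up to a factor of two, but almost none of its rank structure. The transition is abrupt: a polylogarithmic change in the rank separates linear regret from round-independent regret.

For dense vectors the answer depends on the zeros. A learner using the semidefinite relaxation needs roughly one dimension per zero coordinate. When there are no zeros, the comparators are cuts, and a single extra dimension is enough: one can efficiently place the vertices on a circle so that the squared error is no worse than that of the best cut.

## 2 Overview of results

We use the game of Hazan and Risteski, with a restriction on the rank.

**Algorithm 1** Online sparse PCA with rank $r$

For $t=1,\dots,T$:

1. The learner outputs a possibly random matrix $X^t\in[-1,1]^{d\times d}$ of rank at most $r$.
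2. The adversary, who knows $X^1,\dots,X^{t-1}$ but not the learner's current coins, picks an entry $(i_t,j_t)$ and a label $y_t\in[-1,1]$.
3. The learner pays $f^t(X^t)=(X^t_{i_tj_t}-y_t)^2$ and sees $(i_t,j_t,y_t)$.

The regret is
$$\max_{u\in\{-1,0,1\}^d,\ \|u\|_0=k}\ \mathbb E\sum_{t=1}^T\big(f^t(X^t)-f^t(uu^\top)\big).$$

Hiding the current coins is necessary, already for $k=1$. A singular matrix is not strictly diagonally dominant, so it has some $X_{ii}\le 1/(4d)$ or some off-diagonal $|X_{ij}|\ge 1/(4d^2)$. An adversary who sees this entry labels it $1$ or $0$ respectively, and forces linear regret against the average comparator.

Our algorithms predict in one of the two sets considered by Hazan and Risteski,
$$\mathcal K=\Big\{X\in[-1,1]^{d\times d}:\sum_{i,j}|X_{ij}|\le k^2\Big\},\qquad \mathcal S=\big\{X\in[-1,1]^{d\times d}:X\succeq0,\ \mathrm{Tr}\,X=k\big\}.$$
The lower bounds need neither the $\ell_1$ constraint nor the trace constraint. In describing algorithms, we follow the convention of treating real arithmetic and convex optimization as exact.

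Call a learner *nontrivial* if, for some polynomial $T=T(d)$ and all large $d$, its regret is at most $T/d^{33}$. Any regret bound $\mathrm{poly}(d)\,T^{1-\gamma}$ with constant $\gamma>0$ makes a learner nontrivial. Our main lower bounds use the planted clique conjecture.

**Assumption 1.** *Fix $\epsilon\in(0,1/2)$. No family of polynomial-size circuits distinguishes, with advantage $1/2$ for infinitely many $n$, between $\mathcal G(n,1/2)$ and $\mathcal G(n,1/2)$ with a planted clique of size $\lfloor n^{1/2-\epsilon}\rfloor$.*

In the lower bounds of Theorems 1 and 2, $c>0$ is an absolute constant, $\epsilon\in(0,1/2)$ is fixed, $k=k(d)$ satisfies $d-k\ge d^\epsilon$, and
$$h=\min\big\{k,\ \lfloor(d-k)^{1/2-\epsilon}\rfloor\big\}.$$

**Theorem 1** (General predictions).

1. *(Fast rate) For every $2\le r\le 2k$, there is a learner with predictions in $\mathcal K$ of rank at most $r$, time $d^{O(k/r)}$ per round, and regret at most $32\,rk\ln(2d)$.*
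2. *(Hardness) Under Assumption 1, no polynomial-time learner of rank $1\le r\le ch/\log^2d$ is nontrivial.*

**Theorem 2** (Semidefinite predictions).

1. *(Fast rate) There is a polynomial-time learner with predictions in $\mathcal S$ of rank at most $4(d-k)+O(1)$ and regret $O(k^2\log(2d/k))$.*
2. *(Hardness) Under Assumption 1, no polynomial-time learner with positive semidefinite predictions of rank $1\le r\le ch^2/\log^3d$ is nontrivial.*

**Theorem 3** (No zeros). *Let $k=d$.*

1. *(Fast rate) There is a polynomial-time learner with predictions in $\mathcal K\cap\mathcal S$ of rank at most two and regret at most $30\,d\ln d$.*
2. *(Hardness) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner of rank one is nontrivial.*

Together these locate the threshold in three regimes.

| Sparsity | Predictions | Rank needed in polynomial time |
|---|---|---|
| $2\le k\le d^{1/2-\Omega(1)}$ | general | between $\Omega(k/\log^2d)$ and $k$ |
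| $\sqrt d\le k\le d-d^{\Omega(1)}$ | positive semidefinite | $(d-k)^{1-o(1)}$ |
| $k=d$ | either | exactly $2$ |

## 3 Prior work

### 3.1 Online matrix prediction and rounding

Hazan and Risteski (2018) obtain regret $O(k\log d)$ inefficiently, and give a lower bound of roughly $kT^{1/4}$ for efficient learners. Their reduction has $k\approx\sqrt d$ and $T\approx d^2$, where $kT^{1/4}\approx k^2$. Up to lower-order factors, this is the regret in Theorem 1 at $r=k$. Without a rank restriction, regret $O(k^2\log d)$ follows by running exponential weights over all $k^2$-sparse sign matrices. The contribution of our upper bounds is the rank.

We use matrix exponential weights (Tsuda et al., 2005), which Hazan et al. (2012) applied to cuts, with an update modeled on the specialists of Freund et al. (1997). Learning over semidefinite relaxations of local distributions comes from Christiano (2014). The gain from averaging two predictors under the square loss also underlies the star estimator of Audibert (2007).

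Gaussian rounding to a low-dimensional sphere extends the method of Goemans and Williamson (1995); see Briët et al. (2010). Closest to Theorem 3, Braverman and Minzer (2022, Lemma 2.2) show that rounding to $\mathbb R^3$ increases the uncut value of the semidefinite program by at most a constant factor. A regret bound tolerates no factor larger than one. We show that for the square loss nothing is lost, even in $\mathbb R^2$.

### 3.2 Hardness of low-rank fitting

Weighted rank-one approximation is NP-hard (Gillis and Glineur, 2011), and we borrow their device of putting heavy weights on zero entries. For bounded matrix completion, Hardt et al. (2014) rule out every constant output rank, under conjectures on coloring and independent sets. Chawin and Haviv (2025) prove NP-hardness of rank $r$ versus $2^{\Omega(r)}$ for large constants $r$. For the different problem of searching a linear space of matrices in characteristic two, Guruswami et al. (2026) obtain a gap of $1$ versus $n^{o(1/\log\log n)}$. These results use worst-case assumptions. Under an average-case assumption, our proof gives a gap of $1$ versus $n^{1/2-\epsilon}$ for weighted approximation by bounded real matrices, and $1$ versus $n^{1-\epsilon}$ for positive semidefinite ones.

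Our lower bounds build on the theorem that the minrank of $\mathcal G(n,1/2)$ is $\Theta(n/\log n)$ (Golovnev et al., 2017; Alon et al., 2018). That theorem concerns matrices vanishing exactly on the non-edges, and over the reals it is proved by counting zero patterns. A regret bound only makes those entries polynomially small. We therefore prove a robust version, Lemma 12. It keeps the idea of Golovnev et al. that a sparse low-rank matrix has a short description in terms of a few rows and columns.

## 4 Part I: Fast rates with low-rank predictions

In each algorithm, the law of $X^t$ is determined by the past entries and labels. It therefore suffices to bound the sum of the expected losses on every fixed sequence. Each algorithm spends part of the variance of a distribution on reducing the rank. The first two use the following inequality.

**Lemma 4.** *Let $M\in[-1,1]$ be a random variable with mean $p$ and variance $v$. For $y\in[-1,1]$ and $\eta=1/32$,*
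$$\ln\mathbb E\,e^{-\eta(M-y)^2}\le-\eta\big((p-y)^2+v/2\big).$$

*Proof.* The variable $\xi=(M-y)^2-(p-y)^2-v$ has mean zero and satisfies $|\xi|\le4$. Its variance is at most $16v$, since the loss is $4$-Lipschitz. As $e^x\le1+x+x^2$ for $|x|\le1$, we get $\ln\mathbb E e^{-\eta\xi}\le16\eta^2v=\eta v/2$. □

### 4.1 General predictions

**Theorem 5** (Theorem 1, item 1; restated). *For $2\le r\le2k$, regret $32\,rk\ln(2d)$ is achievable in $\mathcal K$ with rank at most $r$ and time $d^{O(k/r)}$ per round.*

*Proof.* Let $g=\lfloor r/2\rfloor$, and fix integers $1\le\ell_1,\dots,\ell_g\le\lceil k/g\rceil$ with sum $k$. An *expert* is a tuple $(a_s,b_s)_{s\le g}$ of vectors in $\{-1,0,1\}^d$ such that $\|a_s\|_0=\ell_s$, $\|b_s\|_0=k$, and the support of $a_s$ lies entirely to the left of that of $a_{s+1}$. It predicts
$$M=\sum_{s=1}^g a_sb_s^\top .$$
This matrix lies in $\mathcal K$ and has rank at most $g$. Every comparator arises in this way: cut $u$ into consecutive pieces $a_s$ and take every $b_s=u$. There are at most $(2d)^{k(g+1)}\le(2d)^{rk}$ experts.

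Run exponential weights with $\eta=1/32$. In each round, sample two experts independently and output the average of their matrices. The output lies in $\mathcal K$ and has rank at most $r$. If $M_{i_tj_t}$ has mean $p_t$ and variance $v_t$ under the current weights, the expected loss is $(p_t-y_t)^2+v_t/2$. By Lemma 4, this is at most $1/\eta$ times the decrease in the logarithm of the total weight. Summing over rounds gives the regret bound.

It remains to sample. Let $w_{ij}(m)$ be the product of $e^{-\eta(m^2-2my)}$ over the past labels $y$ of entry $(i,j)$, so that $w_{ij}(0)=1$. Since the $a_s$ have disjoint supports, the weight of an expert is proportional to
$$\prod_s\phi(a_s,b_s),\qquad \phi(a,b)=\prod_{i,j}w_{ij}(a_ib_j).$$
For fixed $a$, the function $\phi(a,\cdot)$ is a product over the coordinates of $b$. A dynamic program that counts nonzero coordinates therefore computes $\sum_b\phi(a,b)$, and samples $b$, in polynomial time. Each $a_s$ has at most $(2d)^{\lceil k/g\rceil}$ values, and only consecutive $a_s$ constrain each other. A second dynamic program along $s=1,\dots,g$ samples them. □

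### 4.2 Semidefinite predictions

**Theorem 6** (Theorem 2, item 1; restated). *Regret $O(k^2\log(2d/k))$ is achievable in $\mathcal S$, in polynomial time, with rank at most $4(d-k)+O(1)$.*

*Proof.* Consider families $\nu=(\nu_{ij})_{i,j\in[d]}$ of distributions on $\{-1,0,1\}$. Write $P_{ij}$ and $V_{ij}$ for the first and second moments of $\nu_{ij}$, so that $|P_{ij}|\le V_{ij}\le 1$. Let $\mathcal P$ be the convex set of families satisfying
$$P\succeq0,\qquad \mathrm{Tr}\,P=k,\qquad V_{ij}\ge P_{ii}+P_{jj}-1 .$$
For each comparator $u$, it contains the family $\nu^*$ of point masses at $u_iu_j$.

We run mirror descent for the divergence $\Delta(\nu\|\nu')=\sum_{i,j}\mathrm{KL}(\nu_{ij}\|\nu'_{ij})$. Let $\nu^0_{ij}(\pm1)=k^2/(4d^2)$, and let $\nu^1$ be the projection of $\nu^0$ onto $\mathcal P$. After round $t$, multiply $\nu^t_{i_tj_t}(m)$ by $e^{-\eta(m-y_t)^2}$ with $\eta=1/32$, normalize, and project to obtain $\nu^{t+1}$.

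Let $p_t,v_t$ be the mean and variance of $\nu^t_{i_tj_t}$. The Pythagorean inequality and Lemma 4 give
$$\Delta(\nu^*\|\nu^{t+1})\le\Delta(\nu^*\|\nu^t)+\eta f^t(uu^\top)-\eta\big((p_t-y_t)^2+v_t/2\big).$$
Also $\Delta(\nu^*\|\nu^1)\le\Delta(\nu^*\|\nu^0)\le k^2\ln(4d^2/k^2)+k^2$. The loss is $4$-Lipschitz, so it suffices to round any $\nu\in\mathcal P$ to a random $X\in\mathcal S$ of the stated rank with
$$\mathbb E|X_{ij}-P_{ij}|\le(V_{ij}-P_{ij}^2)/8\quad\text{for all }i,j. \tag{4.1}$$

For unit vectors $n,n'$ with inner product $\rho$, and a standard Gaussian matrix $\Gamma$ with $m$ rows, let $\theta_{m,\rho}$ be the angle between $\Gamma n$ and $\Gamma n'$.

**Lemma 7.** *There is a constant $m$ such that $\mathbb E|\cos\theta_{m,\rho}-\rho|\le(1-|\rho|)/16$ for every $\rho\in[-1,1]$.*

We first deduce (4.1). Write $P_{ij}=\langle x_i,x_j\rangle$ and let $J=\{i:P_{ii}<3/4\}$. Since $\sum_i(1-P_{ii})=d-k$, we have $|J|\le4(d-k)$. Decompose $x_i=x_i'+\alpha_in_i$, where $x_i'$ is the projection onto the span of $\{x_j:j\in J\}$, $\alpha_i\ge0$, and $n_i$ is a unit vector. Output
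$$X_{ij}=\langle x_i',x_j'\rangle+\alpha_i\alpha_j\Big\langle\frac{\Gamma n_i}{\|\Gamma n_i\|},\frac{\Gamma n_j}{\|\Gamma n_j\|}\Big\rangle .$$
This is a Gram matrix of rank at most $|J|+m$ with the same diagonal as $P$, so it lies in $\mathcal S$.

If $i$ or $j$ is in $J$, then $X_{ij}=P_{ij}$. Otherwise $V_{ij}\ge1/2$, and hence
$$V_{ij}-P_{ij}^2\ge V_{ij}(1-|P_{ij}|)\ge(1-|P_{ij}|)/2 .$$
By Cauchy–Schwarz, $\|x_i'\|\|x_j'\|+\alpha_i\alpha_j\le1$. With $\rho=\langle n_i,n_j\rangle$, this gives $\alpha_i\alpha_j(1-|\rho|)\le1-|P_{ij}|$. Lemma 7 now yields (4.1). □

*Proof of Lemma 7.* By symmetry assume $0\le\rho<1$, the case $\rho=1$ being trivial. We may take $\theta$ to be the angle between $z=ag+bg'$ and $w=ag-bg'$, where $g,g'\sim N(0,I_m/m)$ are independent, $a^2=(1+\rho)/2$ and $b^2=(1-\rho)/2$. The identity $\|z-w\|^2=(\|z\|-\|w\|)^2+2\|z\|\|w\|(1-\cos\theta)$ gives
$$R:=\frac{1-\cos\theta}{1-\rho}=\frac1{\|z\|\|w\|}\left(\|g'\|^2-\frac{4a^2\langle g,g'\rangle^2}{(\|z\|+\|w\|)^2}\right).$$
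The individual laws of $\|z\|,\|w\|,\|g'\|,\langle g,g'\rangle$ do not depend on $\rho$, and these variables tend in probability to $1,1,1,0$ as $m\to\infty$. Thus $R\to1$ in probability, uniformly in $\rho$. Moreover $0\le R\le\|g'\|^2/(\|z\|\|w\|)$, so Hölder's inequality bounds $\mathbb ER^2$ uniformly in $\rho$ and $m\ge7$. Hence $\mathbb E|R-1|\to0$ uniformly in $\rho$. Finally, $|\cos\theta-\rho|=(1-\rho)|R-1|$. □

### 4.3 Rank two when there are no zeros

**Theorem 8** (Theorem 3, item 1; restated). *For $k=d$, regret $30\,d\ln d$ is achievable in $\mathcal K\cap\mathcal S$, in polynomial time, with rank at most two.*

*Proof.* We rely on the following property of planar rounding.

**Lemma 9.** *For every $\rho\in[-1,1]$,*
$$\mathbb E(1-\cos\theta_{2,\rho})^2\le2(1-\rho)-\frac{\pi-3}{2}(1-\rho^2).$$

We first derive the theorem. Since $(\pi-3)/2>1/15$, for all $y\in[-1,1]$ we have
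$$\mathbb E(\cos\theta_{2,\rho}-y)^2\le\lambda(\rho,y):=1-2\rho y+y^2-\frac{1-\rho^2}{15}. \tag{4.2}$$
Indeed, the difference of the two sides is affine in $y$, and the cases $y=\pm1$ follow from Lemma 9 at $\pm\rho$.

Let $\eta=1/60$ and $W^t=\exp(\eta\sum_{s<t}Z^s)$, for symmetric matrices $Z^s$ defined below. With $W=W^t$, put
$$P_{ij}=\frac{2W_{ij}}{W_{ii}+W_{jj}}=2\int_0^\infty e^{-xW_{ii}}\,W_{ij}\,e^{-xW_{jj}}\,dx .$$
The integral shows that $P\succeq0$, and the diagonal of $P$ is $1$. So $P$ is the Gram matrix of unit vectors $n_i$. The learner outputs the Gram matrix of the vectors $\Gamma n_i/\|\Gamma n_i\|$, where $\Gamma$ is a fresh Gaussian matrix with two rows.

Rounds with $i_t=j_t$ contribute no regret, so we discard them. In any other round, write $(i,j,y)=(i_t,j_t,y_t)$, $\rho=P_{ij}$ and $\lambda_t=\lambda(\rho,y)$. By (4.2), the expected loss is at most $\lambda_t$. For $\sigma=\pm1$ define
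$$\Pi_\sigma=\tfrac12(e_i+\sigma e_j)(e_i+\sigma e_j)^\top,\qquad \zeta_\sigma=\lambda_t-(\sigma-y)^2=2y(\sigma-\rho)-\frac{1-\rho^2}{15},$$
and set $Z^t=\sum_\sigma\zeta_\sigma\Pi_\sigma$.

The $\Pi_\sigma$ are mutually orthogonal projections, and $\mathrm{Tr}(W\Pi_\sigma)=(W_{ii}+W_{jj})(1+\sigma\rho)/2$. Regard $\sigma$ as a random sign with mean $\rho$. The Golden–Thompson inequality gives
$$\mathrm{Tr}\,W^{t+1}\le\mathrm{Tr}(We^{\eta Z^t})=\mathrm{Tr}\,W+(W_{ii}+W_{jj})\big(\mathbb E_\sigma e^{\eta\zeta_\sigma}-1\big).$$
Using $e^x\le1+x+x^2$ on the term $2\eta y(\sigma-\rho)$, we obtain
$$\mathbb E_\sigma e^{\eta\zeta_\sigma}\le\exp\big((4\eta^2-\eta/15)(1-\rho^2)\big)=1.$$
Thus $\mathrm{Tr}\,W^{T+1}\le d$, and so $\sum_tZ^t\preceq(60\ln d)I$. For $u\in\{-1,1\}^d$ we have $u^\top Z^tu=2(\lambda_t-f^t(uu^\top))$ and $\|u\|^2=d$. The regret bound follows. □

*Proof of Lemma 9.* The cases $\rho=\pm1$ are immediate, so let $|\rho|<1$. The two planar Gaussian vectors have joint density
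$$\frac1{4\pi^2(1-\rho^2)}\exp\left(-\frac{\|z\|^2+\|w\|^2-2\rho\langle z,w\rangle}{2(1-\rho^2)}\right).$$
Pass to polar coordinates and rescale both radii by $\sqrt{1-\rho^2}$. The oriented angle $\theta\in[0,2\pi)$ then has density $\frac{1-\rho^2}{2\pi}F(\rho\cos\theta)$, where
$$F(\beta)=\int_0^\infty\!\!\int_0^\infty st\,e^{-(s^2+t^2)/2+\beta st}\,ds\,dt=\sum_{l\ge0}\frac{\beta^l}{l!}\left(\int_0^\infty s^{l+1}e^{-s^2/2}ds\right)^2 .$$

Let $\gamma_j=\binom{2j}j4^{-j}$, which is the average of $\cos^{2j}$ over the circle. Evaluating the Gaussian moments shows that the coefficient of $\beta^{2j}$ is $1/\gamma_j$, and that of $\beta^{2j-1}$ is $\pi j\gamma_j$. Put $q_j=\pi j\gamma_j^2$. Integrating termwise, and using $\gamma_j/\gamma_{j-1}=1-1/(2j)$, gives
$$\frac{\mathbb E(1-\cos\theta)^2}{1-\rho^2}=\sum_{j\ge1}\rho^{2j-2}\Big(2-\frac1{2j}-2q_j\rho\Big).$$
Subtract this from $2/(1+\rho)=\sum_{j\ge1}\rho^{2j-2}(2-2\rho)$:
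$$\frac{2(1-\rho)-\mathbb E(1-\cos\theta)^2}{1-\rho^2}=\sum_{j\ge1}\rho^{2j-2}\Big(\frac1{2j}-2(1-q_j)\rho\Big). \tag{4.3}$$

We have $q_{j+1}/q_j=1+1/(4j(j+1))$, and $q_j\to1$ by Wallis's formula. Therefore
$$0\le1-q_j=\sum_{l\ge j}\frac{q_l}{4l(l+1)}\le\frac1{4j}.$$
So every term of (4.3) is nonnegative. Since $q_1=\pi/4$, the first term is at least $\frac12-2(1-\frac\pi4)=\frac{\pi-3}2$. □

## 5 Part II: Impossibility of efficient learning with smaller rank

We use the learner to solve offline problems. An *instance* is a list of entries $e$ with labels $y_e\in[-1,1]$ and positive weights $w_e$ of total $w\le d^{33}$. Define
$$L(X)=\sum_ew_e(X_e-y_e)^2,\qquad \mathrm{gain}(X)=L(0)-L(X),$$
and let $\mathrm{OPT}$ be the least value of $L$ at a comparator.

**Lemma 10.** *Given an instance and a nontrivial polynomial-time learner, one can find in polynomial time a prediction $X$ of the learner that satisfies $L(X)\le\mathrm{OPT}+2$ with probability $1-o(1)$.*

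*Proof.* Feed the learner independent entries, drawn with probabilities $w_e/w$. Then $\mathbb Ef^t(X^t)=\mathbb EL(X^t)/w$, so the prediction in a uniformly random round has $\mathbb EL\le\mathrm{OPT}+1$. By Markov's inequality, it satisfies $L\le\mathrm{OPT}+2$ with probability at least $1/(\mathrm{OPT}+2)\ge1/(4w+2)$. Repeat polynomially many times and keep the best prediction. □

### 5.1 The reductions from planted clique

**Theorem 11** (Theorems 1 and 2, item 2; restated). *Under Assumption 1, no polynomial-time learner of rank $1\le r\le ch/\log^2d$ is nontrivial. For positive semidefinite predictions, the same holds for $1\le r\le ch^2/\log^3d$.*

*Proof.* For a graph $G$ on $[n]$, let $\|X\|_G^2$ be the sum of $X_{ij}^2$ over ordered pairs of distinct nonadjacent vertices. The main step is the following claim.

**Lemma 12** (Robust minrank). *There is an absolute constant $C$ such that $G\sim\mathcal G(n,1/2)$ has the following property with probability $1-o(1)$. For every $r\ge1$, every $X\in[-1,1]^{n\times n}$ of rank at most $r$ with $\|X\|_G\le n^{-14}$ satisfies*
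$$\big|\{i:|X_{ii}|>n^{-5}\}\big|\le Cr\log^2n .$$

We deduce the theorem now and prove the lemma in Section 5.2.

Let $n=d-k$, and place the input graph $G$ on the first $n$ coordinates. Only these coordinates will be queried, and $X$ will denote the corresponding block of a prediction. Write $U=\{i:|X_{ii}|>n^{-5}\}$. Since $n\ge d^\epsilon$, time polynomial in $d$ is polynomial in $n$. Since $r\ge1$, the hypothesis forces $h\to\infty$. In the planted case, our comparator is the indicator of $h$ clique vertices together with $k-h$ unqueried coordinates.

*General predictions.* Give each diagonal entry label $1$ and weight $1$. Give each ordered non-edge label $0$ and weight $n^{29}$. Then
$$\mathrm{gain}(X)=\sum_i(2X_{ii}-X_{ii}^2)-n^{29}\|X\|_G^2 .$$
In the planted case the comparator has gain $h$, so Lemma 10 finds a prediction with gain at least $h-2$.

In the random case, any prediction of nonnegative gain has $\|X\|_G\le n^{-14}$. By Lemma 12 its gain is at most $Cr\log^2n+2n^{-4}$, which is below $h/2$ if $c$ is small. Comparing the gain with $h/2$ thus distinguishes the two cases with advantage $1-o(1)$.

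*Positive semidefinite predictions.* Give each ordered edge label $1$ and weight $1$. Give each diagonal entry label $-1$ and weight $h/6$, and each ordered non-edge label $0$ and weight $n^{30}$. The planted comparator has gain $h(h-1)-h^2/2$, so Lemma 10 finds a prediction with gain at least $h^2/3$.

In the random case, let $A$ be the $\pm1$ adjacency matrix with zero diagonal. With probability $1-o(1)$, every principal submatrix of $A$, of any size $m$, has operator norm at most $8\sqrt{m\ln n}$. Indeed, a $1/4$-net and Hoeffding's inequality bound the failure probability for one submatrix by $2\cdot9^mn^{-4m}$, and there are at most $n^m$ submatrices of size $m$.

Let $X\succeq0$ be a prediction of nonnegative gain. The edges contribute at most $n^2$ to the gain, and the diagonal contributes at most $0$, so again $\|X\|_G\le n^{-14}$. By Lemma 12, $\|A_{U\times U}\|=O(\sqrt{r\log^3n})$, which is at most $h/6$ if $c$ is small. Outside $U\times U$, positive semidefiniteness gives $|X_{ij}|\le n^{-5/2}$. Hence
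$$\sum_{(i,j)\text{ edge}}X_{ij}\le\langle A,X\rangle+n\|X\|_G\le\frac h6\,\mathrm{Tr}\,X+o(1).$$
It follows that
$$\mathrm{gain}(X)\le2\sum_{(i,j)\text{ edge}}X_{ij}-\frac h3\,\mathrm{Tr}\,X\le o(1).$$
The gain again distinguishes the two cases. □

### 5.2 The robust minrank bound

The argument is iterative. Low-rank matrices that are close to sparse ones admit a small net. By a union bound over this net, any of them that nearly vanishes on the non-edges is close to an even sparser matrix, once a few vertices are removed. We repeat this $\log_2n$ times. To keep the precision polynomial, each step must increase the error by only a constant factor.

Call a matrix *$D$-sparse* if each row and each column has at most $D$ nonzero entries. For a given $r$, let $\mathcal A(D,\tau)$ be the set of matrices in $[-1,1]^{n\times n}$ of rank at most $r$ that are within Frobenius distance $\tau$ of a $D$-sparse matrix in $[-1,1]^{n\times n}$.

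**Lemma 13.** *For $D\ge1$ and $n^{-14}\le\tau\le1$, the set $\mathcal A(D,\tau)$ has a $112\tau$-net in Frobenius norm of size $n^{O(rD)}$.*

*Proof of Lemma 12, given Lemma 13.* First consider a fixed matrix $X'$ and an integer $b\ge1$. Sort the unordered pairs of distinct vertices by decreasing mass $X_{ij}'^2+X_{ji}'^2$, and cut the list into consecutive blocks of size $b$. Let $F(X')$ be the first block.

By Hoeffding's inequality, with probability at least $1-n^2e^{-b/8}$ every full block contains at least $b/4$ non-edges. In that event, the mass of each later block is at most four times the non-edge mass of the preceding one. Therefore
$$\sum_{i\ne j,\ \{i,j\}\notin F(X')}X_{ij}'^2\le4\|X'\|_G^2 . \tag{5.1}$$

Let $\ell=\lceil\log_2n\rceil$. For $0\le s\le\ell$, put
$$D_s=2^{\ell-s},\qquad\tau_s=338^s\,n^{-14},\qquad b_s=C_1rD_s\lceil\ln n\rceil .$$
Since $\log_2338<8.5$, we have $\tau_\ell\le n^{-5}$ for large $n$. Choose the nets of Lemma 13 for the sets $\mathcal A(D_s,\tau_s)$ before sampling $G$. Take $C_1$ to be a large integer constant. By a union bound, with probability $1-o(1)$, inequality (5.1) holds with $b=b_s$ for every $r\le n$, every $s$, and every element of the corresponding net. Fix such a graph $G$.

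Given $X$ as in the lemma, we construct matrices $X_s\in\mathcal A(D_s,\tau_s)$, starting from $X_0=X$. Each is obtained from the previous one by *deleting* some vertices, that is, by setting their rows and columns to zero. Deletion increases neither the rank nor $\|\cdot\|_G$.

Given $X_s$, take a net element $X'$ within distance $112\tau_s$. Then $\|X'\|_G\le113\tau_s$. By (5.1), the part of $X_s$ outside the diagonal and $F(X')$ has Frobenius norm at most
$$226\tau_s+112\tau_s=\tau_{s+1}.$$
Delete every vertex that lies in at least $D_{s+1}$ pairs of $F(X')$. There are at most $2b_s/D_{s+1}=O(r\log n)$ of these. What remains on the diagonal and $F(X')$ is $D_{s+1}$-sparse, so the resulting matrix $X_{s+1}$ belongs to $\mathcal A(D_{s+1},\tau_{s+1})$.

In all, $O(r\log^2n)$ vertices are deleted. Since $D_\ell=1$, the last step deletes every endpoint of a pair in its $F(X')$. The off-diagonal part of $X_\ell$ therefore has norm at most $n^{-5}$. The principal submatrix on the surviving vertices with $|X_{ii}|>n^{-5}$ is then nonsingular, so there are at most $r$ such vertices. □

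*Proof of Lemma 13.* We use the following case of the dual-set sparsification lemma of Boutsidis et al. (2011, Lemma 3.6), which extends Batson et al. (2012).

> For a subspace $H\subseteq\mathbb R^n$ of dimension at most $r$ and costs $c_i\ge0$, there are weights $s_i\ge0$, at most $4r$ of them nonzero, such that $\sum_is_ic_i\le\sum_ic_i$ and $\sum_is_ix_i^2\ge\|x\|^2/4$ for all $x\in H$.

Given a matrix $E$ with rows $E_1,\dots,E_n$, apply this with $c_i=\|E_i\|^2/\|E\|_F^2+1/n$, omitting the first term if $E=0$. Put $S=\mathrm{diag}(\sqrt{\lceil s_i\rceil})$. Then
$$\|Sx\|\ge\|x\|/2\ \text{ for }x\in H,\qquad\|SE\|_F^2\le3\|E\|_F^2 .$$
Since $s_i\le2n$, there are only $n^{O(r)}$ possibilities for $S$.

Now let $X\in\mathcal A(D,\tau)$. Rounding its sparse approximation towards zero, write $X=Y+E$, where $Y$ is $D$-sparse, the entries of $Y$ are multiples of $\tau/n$ in $[-1,1]$, and $\|E\|_F\le2\tau$. Choose $S$ as above for the column space of $X$ and the matrix $E$. Then choose $R$ in the same way for the row space of $X$ and the matrix $[\,E^\top\ \ (SE)^\top]$. Each of $SE$, $ER$ and $SER$ has Frobenius norm at most $\sqrt{12}\,\|E\|_F\le7\tau$.

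Call $(S,R,SY,YR)$ the *signature* of $X$. It involves at most $8rD$ nonzero entries of $Y$, so there are $n^{O(rD)}$ signatures. It suffices to show that two matrices $X,X'$ with the same signature are within distance $112\tau$.

Let $Z=X-X'$. The sparse parts cancel in $SZ$, $ZR$ and $SZR$, so each of these has Frobenius norm at most $14\tau$. The lower bounds on $S$ and $R$ give matrices $B,B'$ of operator norm at most $2$ with $X=BSX$ and $X'=X'RB'$. Hence $(I-BS)Z(I-RB')=0$, that is,
$$Z=B(SZ)+(ZR)B'-B(SZR)B' .$$
We conclude that $\|Z\|_F\le(2+2+4)\cdot14\tau=112\tau$. □

### 5.3 Rank one when there are no zeros

**Theorem 14** (Theorem 3, item 2; restated). *For $k=d$, a nontrivial polynomial-time learner of rank one implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take a graph on $[d]$. Give one entry for each edge label $-1$ and weight $1$, and give each diagonal entry label $1$ and weight $d^8$. Then $L(uu^\top)$ is four times the number of edges not cut by $u$.

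Lemma 10 finds $X=ab^\top$ with $L(X)\le\mathrm{OPT}+2\le4d^2$, which forces $X_{ii}\ge1-2d^{-3}$ for all $i$. Since $X_{ij}X_{ji}=X_{ii}X_{jj}$ and the entries lie in $[-1,1]$, every $|X_{ij}|$ is at least $1-4d^{-3}$. The sign of $X_{ij}$ is $u_iu_j$, where $u=\mathrm{sign}(a)=\mathrm{sign}(b)$. Therefore
$$L(uu^\top)\le L(X)+8/d<\mathrm{OPT}+4$$
for $d>4$, and $u$ is a maximum cut. □

## 6 Conclusion

The rank needed for efficient learning in online sparse PCA is about $k$ for sparse vectors, about $d-k$ for semidefinite predictions against dense vectors, and exactly two for cuts. In each case, a rank slightly above the threshold for any nontrivial guarantee already gives regret independent of the number of rounds.

Two regimes remain open. For general predictions at $k=d/2$, our bounds leave the rank between $d^{1/2-o(1)}$ and $O(d)$. For semidefinite predictions with $k\le d^{1/2-\epsilon}$, we have shown that rank $\Omega(k^2/\log^3d)$ is necessary, but we do not know whether rank $\mathrm{poly}(k,\log d)$ is sufficient.

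## References

N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873, 2018.

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. arXiv:1103.0995, 2011.

M. Braverman and D. Minzer. Rounding via low dimensional embeddings. arXiv:2211.09729, 2022.

J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

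N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. In *APPROX/RANDOM*, 2017.

V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

E. Hazan and A. Risteski. Computational hardness of fast rates for online sparse PCA: improperness does not help. Manuscript, 2018.

K. Tsuda, G. Rätsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 2005.
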